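# Wide Tables and Many Crossings: Worst Cases for Brownian Bridge Segmentation and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alewijnse, Buchin, Buchin, Sijben and Westenberg segment a trajectory using a compressed table, whose width was at most 12 in their experiments. For $n$ links the width is known to be below $2n$ if all subtrajectories have bitonic log-likelihoods. We show that no linear bound holds for the Brownian bridge movement model, although each of its links is bitonic. With exponentially varying sampling rates, the width can be $\Omega(n\log n)$ and the table can have $\Omega(n^2\log n)$ cells. This holds if the number of segments is fixed to two, or if the penalty factor is at least $64n^2\ln n$. For every positive penalty factor and the parameter domain $[0,1]$, we show that the table can reproduce any envelope of polynomials of bounded degree. With a construction of Shor, this gives width $\Omega(n\alpha(n))$ using seven sampling rates.

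For classification, the same authors conjecture that two curves in their arrangement have $\Theta(n)$ intersections in the worst case. We prove the lower bound: $2n-1$ crossings occur for bitonic log-likelihoods, even with almost regular sampling. We also bound the number of isolated intersections by $O(n^2)$, which is tight if bitonicity is dropped. The linear upper bound for bitonic functions remains open.

## 1 Introduction

A tracked animal passes through phases such as resting and travelling. To recover them from recorded positions, one cuts the track into homogeneous pieces (*segmentation*) and groups similar pieces (*classification*). Alewijnse *et al.* [2] treat both tasks as fitting a movement model with one parameter. Their main example is the Brownian bridge movement model (BBMM).

Two of their running times depend on quantities whose worst case they leave undetermined. Segmentation with table compression takes $O(nw)$ time for likelihoods with a closed form of constant complexity, where $w$ is the width of the table [2, Theorem 2.4]. Continuous classification builds an arrangement of curves, and its running time depends on the largest number $s$ of intersections of two curves [2, Theorem 3.16]. On animal tracks they observe $w\le12$ and $s\le1$, and they conjecture that $s=\Theta(n)$ for the BBMM. We construct trajectories that limit what can be proved about either quantity.

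### 1.1 Functional Pruning and Curve Intersections

In changepoint detection, table compression is known as functional pruning [10, 12]. Rigaill [12] proved that a column has at most $2n-1$ intervals if the costs of all segments are unimodal. For non-convex piecewise quadratic costs, Fearnhead and Rigaill [4] give a quadratic upper bound. Measured widths grow roughly logarithmically [7]. We know of no earlier superlinear example for a standard one-parameter likelihood.

The intersection problem has an analogue for two polynomials of degree $n$, studied by Gavrilov and Movasati [6]. They give a linear lower bound by counting dimensions and a quadratic upper bound by Bézout's theorem. Neither applies directly here, since BBMM log-likelihoods are transcendental and do not form a vector space. We adapt their dimension argument, and use Khovanskii's form of Rolle's theorem [9] for the upper bound.

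### 1.2 The Brownian Bridge Movement Model

We use the likelihood of Horne *et al.* [8]. A *link* spans two observations that are $T$ time units apart, and contains one further observation that is compared with the bridge between them. Its deviation from the interpolated position is a circular normal vector in the plane, with variance $ax+a'$ per coordinate. Here $x\ge0$ is the diffusion coefficient, $a>0$ depends on the time stamps, and $a'>0$ accounts for the location error. A deviation of length $r$ has log-likelihood
$$L(x)=-\ln\big(2\pi(ax+a')\big)-\frac{r^2}{2(ax+a')} .$$
Additive constants play no role, so we work with the *cost*
$$h(x):=L(0)-L(x)=\ln\Big(1+\frac xb\Big)-\gamma\,\frac{x}{x+b},\qquad b=\frac{a'}{a},\quad \gamma=\frac{r^2}{2a'} . \tag{1}$$
We call $b$ the *scale* of the link.

If all location errors have variance 1 and the inner observation is taken at half time, then $b=2/T$ and $\gamma=r^2$. Hence every sequence of pairs $(b,\gamma)$ with $b>0$ and $\gamma\ge0$ comes from a trajectory, and we specify trajectories by such sequences. Throughout, $n$ is the number of links.

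Since $h'(x)=(x+b-\gamma b)/(x+b)^2$, the log-likelihood of a single link is bitonic. Summing these derivatives gives the following.

**Observation 1.** *Consider a nonempty set of links with $q$ distinct scales. The derivative of their total cost is $U/V$, where $V=\prod_b(x+b)^2$ and $U$ is a polynomial of degree $2q-1$. Thus the cost takes each value at most $2q$ times on $[0,\infty)$.*

### 1.3 Problem Statement and Results

A segmentation assigns to each segment a parameter from a domain $\mathcal D$. Up to a constant and a factor 2, its information criterion is the total cost plus $p/2$ per segment, where $p$ is the penalty factor.

The table of [2] has a column for each link $i$. Its entry for $x\in\mathcal D$ is the best segmentation of the links up to $i$ whose last segment has parameter $x$. We write $\mathrm{last}_i(x)=j$ if that segment consists of the links $j+1,\dots,i$. Compression merges consecutive entries with equal $\mathrm{last}_i$ into one *cell*.

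**Definition 1.1.** The *width* of column $i$ is the length of the longest increasing sequence of parameter values at each of which $\mathrm{last}_i$ is unique and differs from its preceding value.

A column has at least this many cells, however ties are broken.

**Definition 1.2.** The *curve* of a trajectory with total cost $C$ is $\{(x,y)\mid 0\le x<y,\ C(x)=C(y)\}$.

In Section 2 we construct tables with $\Omega(n)$ columns of width $\Omega(n\log n)$. Such a table has asymptotically more cells than the trajectory has subtrajectories. The construction uses exponentially varying scales, and either two segments or a large penalty. We then give a weaker superlinear bound for every $p>0$, with a constant number of scales and $\mathcal D=[0,1]$.

In Section 3 we prove the lower half of the conjecture on $s$. We also show that the maximum number of isolated intersections is $\Theta(n^2)$ when bitonicity is not required.

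Our lower bounds concern the structures built by the algorithms of [2]. They do not exclude faster algorithms of a different kind.

## 2 Segmentation

### 2.1 Reduction to prefix sums

A column depends on the optimal segmentations of all shorter prefixes. We first remove this dependence by adding one link. For links with costs $h_1,\dots,h_m$, let $H_j=h_1+\dots+h_j$ and $H_0=0$.

**Lemma 2.1.** *Let $p>0$ and $0\in\mathcal D$, and let $X\subset\mathcal D$ be a finite set of positive values. Suppose that $H_i-H_j\ge-p/2$ on $\mathcal D$ for all $j<i$. Then a link, numbered $0$, can be prepended so that the following holds for all $x\in X$.*

*If $H_j(x)$ is the unique maximum of $H_0(x),\dots,H_m(x)$, then $\mathrm{last}_i(x)$ is unique and equals $j$ for all $i>j$. The same is true in the table for exactly two segments.*

*Proof.* Let $K=1+\sum_t\gamma_t/b_t$. By (1) and the assumption, $H_j(x)\ge-\min(Kx,p/2)$ on $\mathcal D$.

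The new link has $\gamma=0$, so its cost is $h_0(x)=\ln(1+x/b_0)$. Choose $b_0$ so small that $h_0>p/2$ on $X$ and at $p/(2K)$. As $h_0$ is concave and increasing with $h_0(0)=0$, we get $h_0(x)\ge\min(Kx,p/2)$ for all $x\ge0$.

Thus the first segment of any segmentation has nonnegative cost. Every other segment contributes a nonnegative amount once its penalty is included. So the optimal value for each nonempty prefix is $p/2$, attained by one segment with parameter 0.

In column $i$, the choice $\mathrm{last}_i(x)=j$ with $0\le j<i$ therefore has value $p+H_i(x)-H_j(x)$. Using a single segment has value $p/2+h_0(x)+H_i(x)$, which for $x\in X$ is worse than $j=0$. The best choice is hence the one maximising $H_j(x)$.

With exactly two segments, the first has optimal cost 0. The value of $j$ is then $H_i(x)-H_j(x)$, and the same conclusion follows. $\square$

### 2.2 A table of width $\Omega(n\log n)$

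On a logarithmic axis, the cost of a link is almost zero up to its scale. It then drops by $\gamma$ and continues with slope 1. More precisely, for $x=be^v$ we have $h(x)=\ln(1+e^v)-\gamma/(1+e^{-v})$, and so
$$\big|h(x)-(v-\gamma)\cdot[v>0]\big|\le(1+\gamma)e^{-|v|}, \tag{2}$$
where $[\cdot]$ is the indicator.

The idea is to let the links drop in an order that is spread evenly along the trajectory. For many parameter values, the drops will cancel the slopes in every block of a certain size. All block boundaries then tie, and a small perturbation makes them win one after another. The same links serve all block sizes.

We use the bit-reversal order, which is also a standard hard input for search trees [13]. Let $N=2^\nu$, and let $\rho(t)$ reverse the $\nu$ bits of $t\in\{0,\dots,N-1\}$. For integers $0\le j,r\le N$ put
$$A_\nu(j,r)=\big|\{t<j\mid\rho(t)<r\}\big|,\qquad \Delta(j,r)=A_\nu(j,r)-jr/N .$$
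Thus $\Delta$ is the local discrepancy of the Hammersley point set. Its nonnegativity is classical [5], and we include a proof.

**Lemma 2.2.** *We have $\Delta(j,r)\ge0$, with equality if $N$ divides $jr$.*

*Proof.* We prove the inequality by induction on $\nu$, the case $\nu=0$ being immediate. The values $\rho(t)<N/2$ are those of the even $t$. So for $r\le N/2$,
$$A_\nu(j,r)=A_{\nu-1}(\lceil j/2\rceil,r)\ge\lceil j/2\rceil\cdot 2r/N\ge jr/N .$$
For $r>N/2$ let $\theta=2r/N-1\in(0,1]$. Then
$$A_\nu(j,r)=\lceil j/2\rceil+A_{\nu-1}(\lfloor j/2\rfloor,r-N/2)\ge\lceil j/2\rceil+\theta\lfloor j/2\rfloor\ge(1+\theta)j/2=jr/N .$$

If $N$ divides $jr$, there is a $\mu\in\{0,\dots,\nu\}$ with $2^\mu\mid j$ and $2^{\nu-\mu}\mid r$. Split $\{0,\dots,j-1\}$ into blocks of $2^\mu$ consecutive numbers. Within a block, the leading $\mu$ bits of $\rho(t)$ take every value once. So each block contributes $r/2^{\nu-\mu}$, and the total is $jr/N$. $\square$

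Now let $N\ge4$ and set
$$\varepsilon=\frac1{32N^2},\quad \Lambda=128N\ln N,\quad u_r=\frac r{N+r},\quad \alpha_t=(2t+1)\varepsilon,\quad \beta_t=u_{\rho(t)}+\frac1{8N}.$$
For $t=0,\dots,N-1$ we append two links, in this order:

- a *switch* with $b=e^{\Lambda\beta_t}$ and $\gamma=\Lambda(1-\beta_t)\in(0,\Lambda)$;
- a *ramp* with $b=e^{\Lambda\alpha_t}$ and $\gamma=0$.

Call a pair of integers $(r,m)$ *balanced* if $1\le r<N$, $0\le m\le N/2$ and $N\mid rm$. To each balanced pair we associate the parameter value
$$x_{r,m}=e^{\Lambda u_{r,m}},\qquad u_{r,m}=\frac{r+2\varepsilon mN}{N+r}.$$
For $0\le r<N$ and $0\le m\le N/2$ we have
$$u_{r+1}-u_r=\frac{N}{(N+r)(N+r+1)}\ge\frac1{4N},\qquad 0\le u_{r,m}-u_r\le\frac1{32N}. \tag{3}$$
In particular, the values $x_{r,m}$ increase in the lexicographic order of $(r,m)$, and $u_{r,m}<u_N=1/2$.

**Lemma 2.3.** *For every balanced pair $(r,m)$, the unique maximum of $H_0,\dots,H_{2N}$ at $x_{r,m}$ is $H_{2m}$.*

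*Proof.* Let $u=u_{r,m}$. By (3), $|u-\beta_t|\ge1/(16N)$ for all $t$, and $u>\beta_t$ exactly if $\rho(t)<r$. Moreover $u\ge1/(2N)$ and $\alpha_t\le1/(16N)$, so $u-\alpha_t\ge1/(4N)$.

Replace each cost by its approximation in (2) and divide by $\Lambda$. Switch $t$ becomes $(u-1)[\rho(t)<r]$, and ramp $t$ becomes $u-\alpha_t$. Let $G_0,\dots,G_{2N}$ be the resulting prefix sums. By (2),
$$\big|H_i(x_{r,m})/\Lambda-G_i\big|\le 2N\cdot2e^{-\Lambda/(16N)}=4N^{-7}<\varepsilon/2 . \tag{4}$$

We have $\sum_{t<j}\alpha_t=\varepsilon j^2$ and $u-(1-u)r/N=2\varepsilon m$. Therefore
$$G_{2j}=ju-\varepsilon j^2-(1-u)A_\nu(j,r)=\varepsilon m^2-\varepsilon(j-m)^2-(1-u)\Delta(j,r).$$
Lemma 2.2 gives $G_{2m}=\varepsilon m^2$ and $G_{2j}\le G_{2m}-\varepsilon$ for $j\ne m$. For the odd indices,
$$G_{2j+1}=G_{2j+2}-(u-\alpha_j)\le G_{2m}-\varepsilon .$$
The claim now follows from (4). $\square$

**Theorem 2.4.** *Let $N=2^\nu\ge4$, $n=2N+1$, $\mathcal D=[0,\infty)$ and $p\ge64n^2\ln n$. There is a BBMM trajectory with $n$ links whose table has $N$ columns of width greater than $N(\nu-1)/4$. The same holds for its table for exactly two segments, which involves no penalty. Both tables thus have width $\Omega(n\log n)$ and $\Omega(n^2\log n)$ cells.*

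*Proof.* Ramps have nonnegative cost and switches have cost at least $-\Lambda$. So $H_i-H_j\ge-N\Lambda\ge-p/2$, and we can apply Lemma 2.1 with $X$ the set of all $x_{r,m}$. Since $2m\le N$, Lemma 2.3 shows that $\mathrm{last}_i(x_{r,m})=2m$ in the columns $i=N+1,\dots,2N$.

Fix $\mu\in\{1,\dots,\nu-1\}$. There are $N/2^{\mu+1}$ values $r$ with $\gcd(r,N)=2^\mu$. Each lies in $2^{\mu-1}+1$ balanced pairs, and these are consecutive in the lexicographic order. Each such $r$ thus contributes $2^{\mu-1}$ changes of $\mathrm{last}_i$. This makes $N/4$ changes for each of the $\nu-1$ values of $\mu$. $\square$

The proof works unchanged for the discrete domain $X\cup\{0\}$.

### 2.3 Arbitrary penalty factors and few scales

With a constant number $q$ of scales, the cost of a subtrajectory has a closed form of constant complexity, as required in [2, Theorem 2.4]. By Observation 1, any two choices in a column have equal value at most $2q$ times. The width is therefore at most $\lambda_{2q}(n)$, the nearly linear maximum length of a Davenport–Schinzel sequence [1].

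We show that a linear bound fails here as well, because BBMM costs can imitate polynomials. Dinh and Matsen [3] found a related flexibility in phylogenetic likelihoods.

**Theorem 2.5.** *Fix $d\ge1$. Suppose that the upper envelope of $K$ distinct polynomials of degree at most $d$ has $E$ pieces. Then there is an $n=\Theta_d(K)$ with the following property. For every $p>0$, some BBMM trajectory with $n$ links and at most $d+3$ scales has, on $\mathcal D=[0,1]$, a table with $\Omega(n)$ columns of width at least $E$.*

*Proof.* Let the polynomials be $Q_0,\dots,Q_{K-1}$. From each piece of the envelope pick a point at which the maximum is unique. After an affine substitution, the set $X$ of these points lies in $(0,1]$. Put $Q_j=Q_0-1$ for $K\le j\le2K$.

Let $a_1,\dots,a_{d+1}\in(0,1)$ and $\omega_1,\dots,\omega_{d+1}>0$ be the nodes and weights of Gauss–Legendre quadrature on $[0,1]$. Then $\sum_i\omega_ia_i^{l-1}=1/l$ for $1\le l\le d+1$.

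A *block* consists of $d+1$ links $(1/(\eta a_i),\gamma_i)$, followed by $M$ links $(1/\eta,0)$. Here $M$ will depend only on $d$, and we let $\eta\to0$ with everything else fixed. Expanding (1) shows that, for bounded $\gamma_i$, the cost of a block on $[0,1]$ is
$$\sum_{l=1}^{d+1}(-1)^{l-1}\mu_l(\eta x)^l+O(\eta^{d+2}),\qquad \mu_l=\frac{M+\sum_ia_i^l}{l}-\sum_i\gamma_ia_i^l .$$

The matrix $(a_i^l)$ is invertible, so the $\mu_l$ can be prescribed. They all vanish for $\gamma_i^*=M\omega_i/a_i+\theta_i$, where $\theta_i$ does not depend on $M$. Fix $M$ so that every $\gamma_i^*$ exceeds 1.

We concatenate $2K$ blocks. In block $j$ we choose the $\gamma_i$ so that its cost is
$$\eta^{d+3/2}\,x\,\big(Q_j(x)-Q_{j-1}(x)\big)+O(\eta^{d+2}).$$
This requires $\mu_l=O(\eta^{1/2})$. Hence $\gamma_i=\gamma_i^*+O(\eta^{1/2})$, which is positive for small $\eta$. The prefix sum at the end of block $j\ge0$ is
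$$\eta^{d+3/2}\,x\,\big(Q_j(x)-Q_0(x)\big)+O(\eta^{d+2}). \tag{5}$$

A prefix sum ending strictly inside a block equals $c\eta x+O(\eta^{3/2})$. Here $c$ is the sum of a nonempty proper prefix of the sequence
$$a_1(1-\gamma_1^*),\ \dots,\ a_{d+1}(1-\gamma_{d+1}^*),\ 1,\ \dots,\ 1 .$$
This sequence sums to zero, and its negative terms precede its positive terms. So $c<0$.

For small $\eta$ and $x\in X$, the maximal prefix sum therefore ends at a block boundary. By (5) it is unique, and it ends at the block $j<K$ for which $Q_j(x)$ is maximal. All prefix sums are $O(\eta)$ on $[0,1]$, so Lemma 2.1 applies. Every column belonging to one of the blocks $K,\dots,2K$ has width at least $E$. $\square$

Shor constructed $K$ polynomials of degree four whose envelope has $\Omega(K\alpha(K))$ pieces, where $\alpha$ is the inverse Ackermann function. We quote this result from the survey [1] and use it only in the next statement.

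**Corollary 2.6.** *On $\mathcal D=[0,1]$ and for any positive penalty factor, including those of AIC and BIC, there are BBMM trajectories with at most seven scales whose tables have width $\Omega(n\alpha(n))$ and $\Omega(n^2\alpha(n))$ cells.*

## 3 Classification

Call a trajectory with total cost $C$ *regularly bitonic* if $C'$ has exactly one zero $M$ in $[0,\infty)$, and this zero is positive and simple. Since $C(x)\to\infty$ as $x\to\infty$, the log-likelihood is then strictly bitonic. The curve of the trajectory is the graph of a decreasing analytic function $\sigma\colon[0,M)\to(M,\infty)$.

This property survives small changes of the links. Indeed, $C'(x)\prod_{t=1}^n(x+b_t)^2$ is a polynomial of degree $2n-1$ with leading coefficient $n$, so its roots vary continuously.

For example, $n$ copies of the link $(1,2)$ give $C'(x)=n(x-1)/(x+1)^2$. Perturbing them yields regularly bitonic trajectories with $n$ distinct scales, all arbitrarily close to 1.

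### 3.1 Linearly Many Crossings with Bitonic Log-likelihood Functions

Our dimension argument needs the following fact.

**Lemma 3.1.** *For a regularly bitonic trajectory, no nonconstant rational function $R$ satisfies $R(x)=R(\sigma(x))$ on $(0,M)$.*

*Proof.* If such an $R$ exists, then $\sigma$ is algebraic. So $x$ and $\sigma$ are meromorphic functions on a compact connected Riemann surface.

By (1) we can write $C=\ln A+B$, where $A(x)=\prod_t(1+x/b_t)$ and $B$ is rational. Put $f=A(x)/A(\sigma)$. Differentiating $C(x)=C(\sigma)$ gives
$$df/f=d\big(B(\sigma)-B(x)\big),$$
and this identity extends to the whole surface.

The right side has no residues. Hence $f$ has neither zeros nor poles, and is constant. But $f$ is strictly increasing on $(0,M)$, because $A$ increases and $\sigma$ decreases. This is a contradiction. $\square$

**Theorem 3.2.** *Let $\tau$ be any regularly bitonic trajectory whose $n$ links have distinct scales and positive $\gamma$. For every $k\ge2$ there are $k$ regularly bitonic trajectories with $n$ links, arbitrarily close to $\tau$, whose curves pairwise cross at least $2n-1$ times. They can be chosen so that their arrangement has at least $(2n-1)\binom k2$ vertices.*

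*Proof.* Up to terms that do not depend on $x$,
$$\frac{\partial C}{\partial\gamma_t}=\frac{b_t}{x+b_t},\qquad \frac{\partial C}{\partial b_t}=\frac{1+\gamma_t}{x+b_t}-\frac{\gamma_tb_t}{(x+b_t)^2}.$$
Their poles show that these $2n$ functions are linearly independent modulo constants. Let $R$ range over their span. By Lemma 3.1, the functions $R(x)-R(\sigma(x))$ form a space of dimension $2n$.

So there are points $x_1<\dots<x_{2n}$ in $(0,M)$ at which the values of such a function can be prescribed freely. Choose $R$ with
$$R(x_i)-R(\sigma(x_i))=(-1)^i\qquad(1\le i\le2n).$$

The function $R$ is the derivative of $C$ in some direction of the space of link parameters. Move $\tau$ by $\varepsilon$ in that direction, and let $\sigma_\varepsilon$ describe the new curve. Implicit differentiation gives
$$\frac{\partial\sigma_\varepsilon(x_i)}{\partial\varepsilon}\Big|_{\varepsilon=0}=\frac{(-1)^i}{C'(\sigma(x_i))},$$
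and the denominator is positive.

Take $k$ distinct, sufficiently small values of $\varepsilon$. The vertical order of the $k$ curves is reversed from each $x_i$ to the next. So every pair crosses in each of the $2n-1$ intervals $(x_i,x_{i+1})$.

It remains to separate coinciding crossings. The reversals persist under small perturbations. By analyticity, any two of the curves meet only finitely often above $[x_1,x_{2n}]$. If all other parameters of a trajectory are fixed, its curve passes through a given point for at most one value of $\gamma_1$. Perturbing $\gamma_1$ in one trajectory after another, we ensure that no three curves share a point above $[x_1,x_{2n}]$. $\square$

### 3.2 A Quadratic Upper Bound

The next bound does not use bitonicity. It shows that BBMM curves that do not overlap meet the requirement of [2] that $s$ be polynomially bounded.

**Theorem 3.3.** *If two trajectories have at most $q$ scales each, their curves have $O(q^2)$ isolated intersection points. In particular, there are $O(n^2)$ such points.*

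*Proof.* Let the costs be $C_1$ and $C_2$, with $C_i'=U_i/V_i$ as in Observation 1. Put $f_i(x,y)=C_i(x)-C_i(y)$. Let $Z$ be any finite set of isolated intersection points.

Draw the axes, and the horizontal and vertical lines at the positive zeros of $C_1'$. By Observation 1, these $O(q)$ lines contain $O(q^2)$ points of $Z$. They cut the positive quadrant into $O(q^2)$ open rectangles. In each rectangle, the set $f_1=0$ is empty or a single monotone analytic arc.

Define the polynomials
$$W=\big(C_2'(x)C_1'(y)-C_1'(x)C_2'(y)\big)\,V_1(x)V_2(x)V_1(y)V_2(y),$$
$$J=U_1(x)V_1(y)\,\partial_yW+U_1(y)V_1(x)\,\partial_xW .$$
Both have degree $O(q)$. Along an arc, the derivative of $f_2$ is $W$ times a nonvanishing factor, and the derivative of $W$ is $J$ times a nonvanishing factor.

Call the open part of an arc between two consecutive points of $Z$ a *gap*. It suffices to show that there are $O(q^2)$ gaps. The function $f_2$ vanishes at both ends of a gap but not throughout it, so $W$ takes both signs on every gap. If $J\equiv0$, there are hence no gaps.

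Otherwise choose a small $\delta$ such that

1. $W$ takes the value $\delta$ on every gap,
2. $\delta$ is a regular value of $W$, and
3. $W-\delta$ has no factor in common with $xyJ$.

This is possible because the last two conditions exclude only finitely many values.

The real curve $\Gamma=\{W=\delta\}$ is smooth. A real plane curve of degree $O(q)$ has $O(q^2)$ components [11]. By Bézout's theorem, $O(q^2)$ points of $\Gamma$ satisfy $xyJ=0$. Removing them leaves $O(q^2)$ connected pieces.

In the positive quadrant, the derivative of $f_1$ along the tangent vector $(-\partial_yW,\partial_xW)$ of $\Gamma$ is $-J/(V_1(x)V_1(y))$. So $f_1$ is strictly monotone on each piece in the quadrant, and it has $O(q^2)$ zeros on $\Gamma$ there. Each gap contains such a zero, and the gaps are disjoint. $\square$

### 3.3 Tightness with Non-bitonic Log-likelihood Functions

Intersections of the two curves correspond to self-intersections of the path $x\mapsto(C_1(x),C_2(x))$. We use the drops in (2) to make this path draw a grid.

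**Theorem 3.4.** *For every $n\ge2$ there are two BBMM trajectories with $n$ links, not required to be bitonic, whose curves cross transversally at least $(n-1)^2$ times.*

*Proof.* Let $\varepsilon=1/(2n)$ and let $\Lambda$ be large. Both trajectories contain the link $(1,0)$. For $i=1,\dots,n-1$, the first also contains $(e^{\Lambda i},\Lambda i)$ and the second contains $(e^{\Lambda(i+\varepsilon)},\Lambda(i+1))$.

Put $F_l(u)=C_l(e^{\Lambda u})/\Lambda$ for $u>0$. By (2), as $\Lambda\to\infty$ these functions converge, locally uniformly away from the jumps, to
$$Z_1(u)=u+\sum_{i<u}(u-2i),\qquad Z_2(u)=u+\sum_{i+\varepsilon<u}(u-2i-1-\varepsilon),$$
where the sums range over $i\in\{1,\dots,n-1\}$. The jumps are as follows.

- At $u=i$, the function $Z_1$ drops from $i$ to $0$, while $Z_2(i)=1+\varepsilon-i\varepsilon\in(1/2,1]$.
- At $u=j+\varepsilon$, the function $Z_2$ drops from $1+\varepsilon$ to $\varepsilon-j$, while $Z_1(j+\varepsilon)=(j+1)\varepsilon\in(0,1/2]$.

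In the $(Z_1,Z_2)$-plane, each of the $n-1$ horizontal jumps therefore crosses each of the $n-1$ vertical jumps at a point interior to both.

Fix a sufficiently small $\delta>0$. For each pair $(i,j)$ consider the box $|u-i|\le\delta$, $|u'-j-\varepsilon|\le\delta$. For large $\Lambda$, the function $F_1(u)-F_1(u')$ has opposite signs on the sides $u=i\pm\delta$. Likewise, $F_2(u')-F_2(u)$ has opposite signs on the sides $u'=j+\varepsilon\pm\delta$. By the Poincaré–Miranda theorem, both vanish at some point of the box.

The values $e^{\Lambda u}$ and $e^{\Lambda u'}$ at this point, in increasing order, form an intersection of the two curves. Different boxes give different intersections.

To check transversality, let $\phi(v)=1/(1+e^{-v})$. A link $(e^{\Lambda\beta},\Lambda g)$ contributes $\phi-\Lambda g\,\phi(1-\phi)$, evaluated at $\Lambda(u-\beta)$, to the derivative of $F_l$. The jumps cross at interior points. So, for small $\delta$, the values of $\phi$ for the two dropping links stay bounded away from 0 and 1 at our intersection.

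Hence $F_1'(u)$ and $F_2'(u')$ tend to $-\infty$, while $F_2'(u)$ and $F_1'(u')$ stay bounded. The Jacobian of the two equations is therefore nonzero for large $\Lambda$. $\square$

## 4 Discussion

For the BBMM, neither the table width nor the number of intersections is bounded by a constant, and the width is not even bounded linearly. Rigaill's bound thus needs its assumption on all segments: it is not enough that the individual links are bitonic.

The construction of Theorem 2.4 uses its blocks almost to capacity. Two block boundaries that are $2N/2^\mu$ links apart succeed each other $N/2^{\mu+1}$ times in a column, and Observation 1 allows at most eight times as many. We do not know whether $n\log n$ is the true order of the width, nor whether it can be reached under AIC or BIC.

Our segmentation examples rely on extreme sampling rates or on near ties, so they are consistent with the small widths measured in [2]. The examples of Theorem 3.2 need no unusual sampling, but their curves lie very close together.

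We have not settled the conjecture $s=\Theta(n)$. For regularly bitonic trajectories, the worst-case number of isolated intersections lies between $2n-1$ and $O(n^2)$. By Theorem 3.4, any subquadratic upper bound has to use the bitonicity of the total log-likelihoods.
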